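\documentclass{article}
\usepackage[a4paper,total={6.1in,8.6in}]{geometry}
\usepackage{bm,amsmath,amssymb,amsthm,times,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EP}{\mathbb{E}_{\mathcal P}}
\newcommand{\PP}{\mathbb{P}_{\mathcal P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\bm a}
\newcommand{\bh}{\bm h}
\newcommand{\bx}{\bm x}
\newcommand{\bz}{\bm z}

\title{Exact Recovery by Stochastic Truncated Amplitude Flow:\\ A Short Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given that \emph{stochastic truncated amplitude flow} (STAF) recovers a signal $\bx\in\mathbb R^n$ at a linear rate from $m\ge c_0n$ Gaussian magnitudes $\psi_i=|\langle\ba_i,\bx\rangle|$. The proof covers the initialization and both step size rules. It rests on one pointwise inequality and on the concentration of sample covariance matrices, and needs no regularity lemma, chaining, or smoothing of indicators. The recovery theorem of Wang, Giannakis, and Chen asserts a mean-square bound for all $m\ge c_0n$ and all iterations. In that generality it is false, as shown here by a counterexample. Their bound is proved unchanged, with the stated probability, over the entire default run of STAF when $m$ is proportional to $n$. For all $m\ge c_0n$ and all iterations, it is proved with an additive term of typical size $\exp(-cn/\log m)$. The counterexample shows that this exponent is optimal up to logarithmic factors.
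\end{abstract}

\noindent\textbf{Keywords:} Phase retrieval, nonconvex optimization, Kaczmarz algorithm, supermartingale.

\section{Introduction}

Consider recovering a fixed nonzero vector $\bx\in\mathbb R^n$ from the magnitudes
\begin{equation}\label{eq:model}
\psi_i=|\ba_i^\top\bx|,\qquad 1\le i\le m,
\end{equation}
where the $\ba_i\sim\mathcal N(\bm 0,\bm I_n)$ are independent and known. This is the real Gaussian model of \emph{phase retrieval}. The data cannot tell $\bx$ from $-\bx$, so the error of an estimate $\bz$ is measured by $\dist(\bz,\bx):=\min\|\bz\pm\bx\|$.

The STAF algorithm of Wang, Giannakis, and Chen \cite{staf} computes a spectral estimate $\bz_0$, and then improves it using one randomly drawn equation at a time. Their main result \cite[Theorem 1]{staf} asserts that if $m\ge c_0n$, then with probability at least $1-c_1m\exp(-c_2n)$ over the data,
\begin{equation}\label{eq:claim}
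\EP\big[\dist^2(\bz_t,\bx)\big]\le\frac1{10}\Big(1-\frac\nu n\Big)^t\|\bx\|^2
\end{equation}
for all $t\ge0$ and a constant $\nu>0$. Here $\EP$ averages over the path of drawn indices. The aim of this paper is to prove this bound as simply as possible, and to make the correction that its statement requires.

\emph{Notation.} Vectors and matrices are set in boldface, $\|\cdot\|$ is the Euclidean or the operator norm, and $\preceq$ is the semidefinite order. We write $\psi_{\max}:=\max_i\psi_i$. The symbols $\mathbb P$ and $\E$ refer to the data. With the data and $\bz_0$ held fixed, $\PP$ and $\EP$ refer to the whole path, and $\E_i$ to a single drawn index.

\subsection{Prior Art}

The proof in \cite{staf} imports its two hard ingredients from the analysis of truncated amplitude flow \cite{taf}: the accuracy of $\bz_0$, and a regularity condition for the truncated gradient. It deduces that one step contracts the error on average inside a ball around $\bx$, and then iterates this estimate. The last move is not justified, because individual paths can leave the ball.

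Tan and Vershynin \cite{tv} pointed out the same difficulty in the analysis of incremental reshaped Wirtinger flow \cite{rwf}. For the untruncated Kaczmarz method \cite{wei}, they and, independently, Jeong and G\"unt\"urk \cite{jg} proved linear convergence on the event that the path never escapes. Complex versions followed in \cite{zy,hw}. These are the closest complete proofs that we know; see Table~\ref{tab:prior}. Each takes an initial estimate of small relative error $\varrho$ as given, and bounds the escape probability by $\mathcal O(\varrho^2)$. That bound does not decrease with $n$, and is too weak to yield \eqref{eq:claim}.

\begin{table}[ht]
\centering
\caption{Analyses of single-equation solvers}\label{tab:prior}
\medskip
\begin{tabular}{c|c|c}
\hline
Analysis & Source of the local contraction & Escape probability\\ \hline
\cite{staf} & regularity condition of \cite{taf} & not treated\\
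\cite{tv} & VC theory and chaining & $\mathcal O(\varrho^2)$\\
\cite{jg} & hyperplane tessellations, smoothed indicators & $\mathcal O(\varrho^2)$\\
\cite{zy,hw} & restricted strong convexity & $\mathcal O(\varrho^2)$\\
This paper & sample covariances & $\exp(-cn\|\bx\|^2/\psi_{\max}^2)$\\ \hline
\end{tabular}
\end{table}

Several ideas used below are borrowed. Waldspurger \cite[Lemma 3.3]{wald}, studying alternating projections, isolates the few equations on which the error is comparable to the measurement, and bounds all small row submatrices at once. Steps 2 and 3 of Appendix B follow her approach, and related splittings appear in \cite{tv,zy,hw}. The stability of Gaussian matrices under row erasures is studied in \cite{fm}. Supermartingales and drift analysis were brought to this problem in \cite{tv,jg}, and exponential drift bounds are classical \cite{hajek}. Enclosing a data-dependent spectral matrix between two matrices with fixed thresholds is a device of Chen and Cand\`es \cite{twf}. Related initializations are analyzed in \cite{cfl,dr}.

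\subsection{This Paper}

The simplification comes from one observation. Whether or not it is truncated, a STAF step moves $\ba_i^\top\bz$ toward a target in $[-\psi_i,\psi_i]$, and this target is the true value $\ba_i^\top\bx$ unless $|\ba_i^\top(\bz-\bx)|>\psi_i/3$. Wrong signs and truncated steps therefore need no separate treatment. The resulting inequality \eqref{eq:key} gives at once the contraction near $\bx$, a drift bound far from $\bx$, and the bounded increments that make escape exponentially unlikely. The initialization is handled by the same covariance estimate as the iterations. No result of \cite{staf} or \cite{taf} is used.

\emph{Paper outline.} Section~\ref{sec:alg} recalls the algorithm, and Section~\ref{sec:main} states the results. Section~\ref{sec:proof} derives the recovery theorem from two propositions, which are proved in Appendices A and B. The counterexample, on which that proof does not depend, occupies Appendix C.

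\section{Algorithm: Stochastic Truncated Amplitude Flow}\label{sec:alg}

\subsection{Orthogonality-promoting Initialization}

Let $\mathcal I$ hold the $\lceil m/6\rceil$ indices with the largest ratios $\psi_i/\|\ba_i\|$, and set
\begin{equation}\label{eq:init}
\bm W:=\frac nm\sum_{i\in\mathcal I}\frac{\ba_i\ba_i^\top}{\|\ba_i\|^2},\qquad
\bz_0:=\Big(\frac1m\sum_{i=1}^m\psi_i^2\Big)^{1/2}\tilde\bz_0,
\end{equation}
where $\tilde\bz_0$ is a unit leading eigenvector of $\bm W$. In \cite{staf} this eigenvector is computed by a variance-reduced solver, whose error is ignored in the proof of the recovery theorem. The solver is not analyzed here either, but it is allowed a fixed tolerance $\epsilon_0>0$. That is, $\tilde\bz_0$ may be any unit vector with
\begin{equation}\label{eq:tol}
\tilde\bz_0^\top\bm W\tilde\bz_0\ge(1-\epsilon_0)\|\bm W\|.
\end{equation}

\subsection{Stochastic Truncated Gradient Stage}

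The indices $i_0,i_1,\ldots$ are drawn independently, with $i$ having probability $p_i$. The iteration is
\begin{equation}\label{eq:step}
\bz_{t+1}=\bz_t-\mu_{i_t}r_{i_t}(\bz_t)\,\ba_{i_t},\qquad
r_i(\bz):=\big(\ba_i^\top\bz-\psi_i\sign(\ba_i^\top\bz)\big)\one_{\{|\ba_i^\top\bz|\ge\psi_i/1.7\}}.
\end{equation}
The \emph{constant step} variant has $\mu_i=\mu$ and $p_i=1/m$, with default $\mu=0.8/n$. The \emph{Kaczmarz} variant has $\mu_i=1/\|\ba_i\|^2$ and, as in \cite{sv}, $p_i=\|\ba_i\|^2/\sum_j\|\ba_j\|^2$. By default, the algorithm stops after $T=500m$ iterations.

In both variants the product $p_i\mu_i$ does not depend on $i$. They can thus be treated together by writing
\begin{equation}\label{eq:theta}
p_i\mu_i=\frac\theta m,\qquad\text{where}\quad\theta=\mu\quad\text{or}\quad\theta=\frac{m}{\sum_j\|\ba_j\|^2},\quad\text{respectively}.
\end{equation}

\section{Main Results}\label{sec:main}

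\begin{theorem}[\bf Exact recovery]\label{thm:main}
There are universal constants $c_0,c_1,c_2,c_3,\epsilon_0>0$ for which the following holds. Let $m\ge c_0n$. Run STAF either with a constant step $0<\mu\le1.4/n$, in which case $\nu:=\mu n/4$, or with Kaczmarz steps, in which case $\nu:=1/4$. Put
\[
\omega:=\exp\big(-c_3n\|\bx\|^2/\psi_{\max}^2\big).
\]
\begin{enumerate}
\item[(i)] With probability at least $1-c_1m\exp(-c_2n)$,
\begin{equation}\label{eq:floor}
\EP\big[\dist^2(\bz_t,\bx)\big]\le\Big[\frac1{20}\Big(1-\frac\nu n\Big)^t+17\omega\Big]\|\bx\|^2\quad\text{for all }t\ge0.
\end{equation}
\item[(ii)] For the same data, there is a set $\mathcal S$ of paths with $\PP(\mathcal S)\ge1-\omega$ such that
\begin{equation}\label{eq:stay}
\EP\big[\dist^2(\bz_t,\bx)\one_{\mathcal S}\big]\le\frac1{20}\Big(1-\frac\nu n\Big)^t\|\bx\|^2\quad\text{for all }t\ge0.
\end{equation}
\item[(iii)] For any $T\ge n$, with probability at least $1-c_1m\exp(-c_2n^2/T)$, the bound \eqref{eq:claim} holds for all $0\le t\le T$.
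\end{enumerate}
\end{theorem}

Take $T=500m$ and $c_0n\le m\le Kn$ for any fixed $K$. Part (iii) is then the assertion of \cite[Theorem 1]{staf} for every iterate that the algorithm computes, with $c_2/(500K)$ in place of $c_2$. The admissible step sizes include the range $\mu\le1.0835/n$ quoted there. The rate $\nu$ must depend on $\mu n$, as it does in the proof in \cite{staf}.

Parts (i) and (ii) put no upper limit on $m$ or $t$. Summing \eqref{eq:stay} over $t$ shows that $\dist(\bz_t,\bx)\to0$ almost surely on $\mathcal S$. As for the size of $\omega$, the Gaussian tail bound gives $\psi_{\max}^2\le2(k+1)\|\bx\|^2\log m$ with probability at least $1-2m^{-k}$ for any $k>0$. Hence $\omega$ is typically at most $\exp(-cn/\log m)$.

The next result shows that some such correction is unavoidable, however the eigenvector is computed.

\begin{theorem}[\bf Necessity of the correction]\label{thm:false}
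Let $m=n^{10}$, and run STAF with $\mu=0.8/n$ or with Kaczmarz steps. There is a universal constant $C$ such that the following holds with probability tending to one as $n\to\infty$. For every unit vector $\tilde\bz_0$ such that $\bz_0$ in \eqref{eq:init} satisfies \eqref{eq:claim} at $t=0$,
\[
\EP\big[\dist^2(\bz_t,\bx)\big]\ge\exp(-Cn\log^2n)\|\bx\|^2\quad\text{whenever }Cn\log n\le t\le n^3.
\]
\end{theorem}

At $t=n^3\le500m$, the right side of \eqref{eq:claim} is below $\exp(-\nu n^2)\|\bx\|^2$. Thus \eqref{eq:claim} fails with probability tending to one for every fixed $\nu>0$, although $c_1m\exp(-c_2n)\to0$. So \cite[Theorem 1]{staf} is false as printed. For a statement covering all $m\ge c_0n$, both the typical exponent $n/\log m$ in \eqref{eq:floor} and the horizon of roughly $n^2$ iterations in part (iii) are optimal up to logarithmic factors.

\section{Proof for Theorem~\ref{thm:main}}\label{sec:proof}

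By scaling, assume from now on that $\|\bx\|=1$. An event is said to hold \emph{with high probability} (w.h.p.) if, for some constants $C,c>0$ independent of $m$, $n$, and $\bx$, its probability is at least $1-Cm\exp(-cn)$ whenever $m\ge Cn$. A fixed finite intersection of such events again holds w.h.p.

\begin{proposition}[\bf Initialization]\label{prop:init}
Fix $\epsilon_0\in(0,1)$. W.h.p., every $\bz_0$ given by \eqref{eq:init} and \eqref{eq:tol} obeys $\dist^2(\bz_0,\bx)\le25\epsilon_0$.
\end{proposition}

\begin{proposition}[\bf One-step error bounds]\label{prop:step}
Let $\lambda:=n/(6\psi_{\max}^2)$. There is a universal $R\in(0,1/10)$ such that the following holds w.h.p. for the step sizes of Theorem~\ref{thm:main}. One has $\nu/n\le0.3\theta<1$, and for all $\bz\in\mathbb R^n$ the errors $\bh:=\bz-\bx$ and $\bh^+:=\bh-\mu_ir_i(\bz)\ba_i$ satisfy
\begin{align}
\E_i\|\bh^+\|^2&\le(1-0.3\theta)\|\bh\|^2+5\theta\,\one_{\{\|\bh\|>R\}},\label{eq:drift}\\
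\E_i\exp\big(\lambda\|\bh^+\|^2\big)&\le\exp\big(\lambda\|\bh\|^2\big)\qquad\text{if }\|\bh\|\le R.\label{eq:exp}
\end{align}
\end{proposition}

Choose $\epsilon_0:=R^2/50$ and $c_3:=R^2/12$, and fix data for which both propositions hold. The update \eqref{eq:step} is odd in $\bz$. After changing the sign of all iterates if necessary, the errors $\bh_t:=\bz_t-\bx$ therefore start from $\|\bh_0\|^2\le R^2/2\le1/20$. Also $\dist(\bz_t,\bx)\le\|\bh_t\|$.

The process
\[
V_t:=\min\big\{1,\ \exp\big(\lambda(\|\bh_t\|^2-R^2)\big)\big\}
\]
is a nonnegative supermartingale. Indeed, \eqref{eq:exp} applies if $\|\bh_t\|\le R$, and otherwise $V_{t+1}\le1=V_t$. Let $\mathcal S$ be the event that $\|\bh_t\|\le R$ for all $t$. The maximal inequality for nonnegative supermartingales gives
\[
\PP(\mathcal S^c)\le\PP\Big(\sup_tV_t\ge1\Big)\le V_0\le\exp(-\lambda R^2/2)=\omega.
\]

Averaging \eqref{eq:drift} now yields
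\[
\EP\|\bh_{t+1}\|^2\le(1-0.3\theta)\,\EP\|\bh_t\|^2+5\theta\omega.
\]
Since $5/0.3<17$, part (i) follows by summing a geometric series.

Next, let $\mathcal S_t$ be the event that $\|\bh_j\|\le R$ for all $j\le t$. By \eqref{eq:drift} and $\mathcal S_{t+1}\subseteq\mathcal S_t$,
\[
\EP\big[\|\bh_{t+1}\|^2\one_{\mathcal S_{t+1}}\big]\le(1-0.3\theta)\,\EP\big[\|\bh_t\|^2\one_{\mathcal S_t}\big].
\]
As $\mathcal S\subseteq\mathcal S_t$, this proves part (ii).

Finally, $\psi_{\max}^2\le c_3n^2/(7T)$ except with probability $2m\exp(-c_3n^2/(14T))$. In that case, using $T\ge n$ and $\nu\le1/2$,
\[
17\omega\le17e^{-7T/n}\le17e^{-6}e^{-T/n}\le\frac1{20}\Big(1-\frac\nu n\Big)^T.
\]
Inserting this in \eqref{eq:floor} gives \eqref{eq:claim} for $t\le T$. Because $n^2/T\le n$, the two failure probabilities combine as stated in part (iii), after adjusting $c_1$ and $c_2$. \qed

\section{Concluding Remarks}

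Exact recovery by STAF was derived from one pointwise inequality and the concentration of sample covariances. The bound of \cite{staf} holds throughout the default run when $m$ is proportional to $n$, whereas in general it needs an additive term that accounts for rare escaping paths. No attempt was made to optimize the constants.

Two questions are not settled here. One is whether \eqref{eq:claim} eventually fails also for bounded $m/n$, if the iterations continue far beyond the default stopping time. The other is whether $\omega$ can be replaced by $\exp(-cn)$, which would give part (iii) the probability of part (i) for all $T$ up to a small multiple of $n^2$.

\section*{Appendix A: Proof of Proposition~\ref{prop:init}}

Both propositions rely on the following standard estimate. Let $\bm v_1,\ldots,\bm v_N\in\mathbb R^d$ be i.i.d., with $\E\exp((\bm v_1^\top\bm u)^2/4)\le2$ for every unit vector $\bm u$. Then, for a universal $c_*>0$ and all $0<\epsilon\le1$,
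\begin{equation}\label{eq:cov}
\mathbb P\Big(\Big\|\frac1N\sum_{j=1}^N\bm v_j\bm v_j^\top-\E\,\bm v_1\bm v_1^\top\Big\|>\epsilon\Big)\le2\cdot9^d\exp(-c_*\epsilon^2N).
\end{equation}
This is Bernstein's inequality applied on a $1/4$-net of the sphere \cite[Lemmas 5.2 and 5.4, Proposition 5.16]{vershynin}.

Let $g\sim\mathcal N(0,1)$ have density $\varphi$, and define for $\tau\ge0$
\[
Q(\tau):=\mathbb P(|g|\ge\tau),\qquad F(\tau):=\frac1m\sum_i\one_{\{\psi_i\ge\tau\}},\qquad
\bm M(\tau):=\frac1m\sum_i\ba_i\ba_i^\top\one_{\{\psi_i\ge\tau\}}.
\]
The components of $\ba_i$ along and orthogonal to $\bx$ are independent, so integration by parts gives
\[
\E\bm M(\tau)=Q(\tau)\bm I_n+2\tau\varphi(\tau)\bx\bx^\top.
\]
Apply \eqref{eq:cov} to the entries of each $\ba_i$, to the scalars $\one_{\{\psi_i\ge\tau\}}$, and to the vectors $\ba_i\one_{\{\psi_i\ge\tau\}}$. For any fixed $\epsilon$ and $\tau$, it shows that w.h.p.
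\begin{equation}\label{eq:three}
\max_i\Big|\frac{\|\ba_i\|^2}n-1\Big|\le\epsilon,\qquad|F(\tau)-Q(\tau)|\le\epsilon,\qquad\|\bm M(\tau)-\E\bm M(\tau)\|\le\epsilon.
\end{equation}

Now let $q\approx1.383$ solve $Q(q)=1/6$. Then $\E\bm M(q)=\frac16\bm I_n+\kappa\bx\bx^\top$ with $\kappa:=2q\varphi(q)\in(0.4,0.5)$. Fix $\beta>1$. By \eqref{eq:three}, w.h.p. all $\|\ba_i\|/\sqrt n$ lie in $[1/\beta,\beta]$, and $F(q/\beta)>1/6>F(q\beta)$. The $\lceil m/6\rceil$-th largest of the numbers $\sqrt n\,\psi_i/\|\ba_i\|$ then lies in $[q\beta^{-2},q\beta^2)$. Hence
\[
\{i:\psi_i\ge q\beta^3\}\subseteq\mathcal I\subseteq\{i:\psi_i\ge q\beta^{-3}\},
\qquad\text{so}\qquad
\beta^{-2}\bm M(q\beta^3)\preceq\bm W\preceq\beta^2\bm M(q\beta^{-3}).
\]
As $\beta\downarrow1$, the expectations of the two outer matrices tend to $\E\bm M(q)$ in norm, uniformly in $n$. Taking $\beta=\beta(\epsilon_0)$ close to $1$ and using \eqref{eq:three} again, we get $\|\bm W-\E\bm M(q)\|\le\epsilon_0$ w.h.p. Together with \eqref{eq:tol}, this gives
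\[
\tfrac16+\kappa(\tilde\bz_0^\top\bx)^2+\epsilon_0\ \ge\ \tilde\bz_0^\top\bm W\tilde\bz_0\ \ge\ (1-\epsilon_0)\big(\tfrac16+\kappa-\epsilon_0\big)\ \ge\ \tfrac16+\kappa-2\epsilon_0.
\]
Thus $\dist^2(\tilde\bz_0,\bx)\le2-2(\tilde\bz_0^\top\bx)^2\le6\epsilon_0/\kappa\le16\epsilon_0$. Lastly, $\|\bz_0\|^2=\bx^\top\bm M(0)\bx$ is w.h.p. within $\epsilon_0$ of $1$, so $\|\bz_0-\tilde\bz_0\|\le\epsilon_0$. Therefore $\dist(\bz_0,\bx)\le5\sqrt{\epsilon_0}$. \qed

\section*{Appendix B: Proof of Proposition~\ref{prop:step}}

Let $\eta:=10^{-3}$. By \eqref{eq:three}, w.h.p. every $\|\ba_i\|^2/n$ is within $\eta$ of $1$. In both variants this implies $\mu_i\|\ba_i\|^2\le3/2$, $\mu_i\le3/(2n)$, and $\nu/n\le0.3\theta<1$. Given $\bz$, write $r_i:=r_i(\bz)$ and
\[
u_i:=\ba_i^\top\bh,\qquad\mathcal B:=\{i:|u_i|>\psi_i/3\}.
\]

\emph{Step 1: The pointwise inequality.} Three facts can be read off from \eqref{eq:step}.
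\begin{itemize}
\item One has $|r_i|\le\big||\ba_i^\top\bz|-|\ba_i^\top\bx|\big|\le|u_i|$.
\item The target $\ba_i^\top\bz-r_i$ lies in $[-\psi_i,\psi_i]$, whether or not the step is truncated. Subtracting $\ba_i^\top\bx$ gives $|u_i-r_i|\le2\psi_i$.
\item If $i\notin\mathcal B$, then $\ba_i^\top\bz$ has the sign of $\ba_i^\top\bx$ and modulus at least $2\psi_i/3\ge\psi_i/1.7$. Hence $r_i=u_i$.
\end{itemize}
Expanding the square and using these facts,
\begin{equation}\label{eq:key}
\begin{split}
\|\bh^+\|^2-\|\bh\|^2&=\mu_i\big[(u_i-r_i)^2-u_i^2+(\mu_i\|\ba_i\|^2-1)r_i^2\big]\\
&\le\mu_i\big[4\psi_i^2\one_{\{i\in\mathcal B\}}-\tfrac12u_i^2\big].
\end{split}
\end{equation}

\emph{Step 2: Erasing a few rows does no harm.} Fix $\delta\in(0,\eta/2]$ with $\delta\log(e/\delta)\le c_*\eta^2/16$. Then w.h.p.
\begin{equation}\label{eq:erase}
\Big\|\frac1m\sum_{i\notin\mathcal J}\ba_i\ba_i^\top-\bm I_n\Big\|\le\eta\qquad\text{for every index set $\mathcal J$ with }|\mathcal J|\le\delta m.
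\end{equation}
Indeed, by \eqref{eq:cov} with $\epsilon=\eta/2$ and $N=m-|\mathcal J|\ge m/2$, a given $\mathcal J$ fails with probability at most $2\cdot9^n\exp(-c_*\eta^2m/8)$. There are at most $(e/\delta)^{\delta m}\le\exp(c_*\eta^2m/16)$ such sets, so a union bound applies. Moreover, since $\mathbb P(|g|<\delta/2)\le0.4\delta$, \eqref{eq:three} shows that w.h.p. at most $\delta m/2$ indices have $\psi_i<\delta/2$.

These events do not involve $\bz$, and the rest of the argument is deterministic in the data. Averaging \eqref{eq:key} by means of \eqref{eq:theta}, and using \eqref{eq:erase} with $\mathcal J=\emptyset$, gives for every $\bh$
\[
\E_i\|\bh^+\|^2\le\|\bh\|^2+4(1+\eta)\theta-\tfrac12(1-\eta)\theta\|\bh\|^2.
\]
This proves \eqref{eq:drift} when $\|\bh\|>R$.

\emph{Step 3: Near $\bx$, the set $\mathcal B$ is small.} Put $R^2:=\delta^3/144$, and let $\|\bh\|\le R$. Every $i\in\mathcal B$ has $\psi_i<\delta/2$ or $|u_i|>\delta/6$. Since $\sum_iu_i^2\le2mR^2$, at most $72mR^2/\delta^2=\delta m/2$ indices are of the second kind. So $|\mathcal B|\le\delta m$, and \eqref{eq:erase} with $\mathcal J=\mathcal B$ and $\mathcal J=\emptyset$ yields
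\[
\frac1m\sum_{i\notin\mathcal B}u_i^2\ge(1-\eta)\|\bh\|^2,\qquad\frac1m\sum_{i\in\mathcal B}u_i^2\le2\eta\|\bh\|^2.
\]
By \eqref{eq:key}, $\|\bh^+\|^2-\|\bh\|^2\le Y_i-X_i$, where
\[
X_i:=\tfrac12\mu_iu_i^2\one_{\{i\notin\mathcal B\}},\qquad
Y_i:=4\mu_i\psi_i^2\one_{\{i\in\mathcal B\}}\le36\mu_iu_i^2\one_{\{i\in\mathcal B\}}.
\]
In view of \eqref{eq:theta}, we have $\E_iX_i\ge0.4\theta\|\bh\|^2$ and $\E_iY_i\le72\eta\theta\|\bh\|^2\le0.1\theta\|\bh\|^2$. This completes the proof of \eqref{eq:drift}.

Both $X_i$ and $Y_i$ are at most $4\mu_i\psi_i^2\le1/\lambda$, and at most one of them is nonzero. For $0\le y\le1$, one has $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Therefore
\[
\E_i\exp\big(\lambda(Y_i-X_i)\big)\le1+\lambda\big(2\,\E_iY_i-\tfrac12\E_iX_i\big)\le1,
\]
which proves \eqref{eq:exp}. \qed

\section*{Appendix C: Proof of Theorem~\ref{thm:false}}

We construct one path of length $\mathcal O(n\log n)$ that ends far from $\pm\bx$, at a point where almost every step is truncated. Throughout, $\|\bx\|=1$, $m=n^{10}$, and $n$ is large. The following properties hold with probability tending to one.
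\begin{enumerate}
\item[(a)] For all $i$, one has $\frac12\sqrt n\le\sqrt{\|\ba_i\|^2-4}$, $\ \|\ba_i\|\le2\sqrt n$, $\ \frac1{2n}\le\mu_i\le\frac1{\|\ba_i\|^2}\le\frac2n$, and $\frac1{2m}\le p_i\le\frac2m$.
\item[(b)] $\big|\|\bz_0\|-1\big|\ge n^{-6}$.
\item[(c)] At most $m/n^2$ indices have $\psi_i\le8n^{-5/2}$.
\item[(d)] Every intersection of at most four half-spaces with standard Gaussian measure above $n^{-8}$ contains some $\ba_i$.
\end{enumerate}
Property (a) follows from \eqref{eq:three}. Property (b) follows from the central limit theorem for $\|\bz_0\|^2=\frac1m\sum_i\psi_i^2$, whose standard deviation is $\sqrt2\,n^{-5}$. Property (c) is Markov's inequality. Property (d) is an instance of the $\epsilon$-net theorem \cite{behw}: with probability at least $1-\xi$, an i.i.d. sample of size $C\epsilon^{-1}(d\log(2/\epsilon)+\log(2/\xi))$ meets every set of measure above $\epsilon$ in a class of VC dimension $d$. Here $d=\mathcal O(n)$ by \cite[Lemma 3.2.3]{behw}, and we take $\epsilon=n^{-8}$ and $\xi=1/n$.

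Write the current iterate as $\bz=s\bx+\bm w$, with $\bm w\perp\bx$ and $\sigma:=\|\bm w\|$. For the chosen index $i$, put $b:=\ba_i^\top\bx$, $y:=\ba_i^\top\bz$, and $r:=r_i(\bz)$. One step gives
\begin{equation}\label{eq:ss}
s_+=s-\mu_irb,\qquad\sigma_+^2=\sigma^2+2\mu_ir(sb-y)+\mu_i^2r^2\big(\|\ba_i\|^2-b^2\big),
\end{equation}
where the last term lies in $[0,\mu_ir^2]$ by (a). For a fixed $\bz$ and a standard Gaussian vector in place of $\ba_i$, one has $y=sb+\sigma g$ with $b$ and $g$ independent standard normals. This is how the measures needed in (d) are estimated below.

\emph{Phase 0: Leaving the axis.} Up to sign, $\|\bz_0-\bx\|^2\le1/10$, so $|s-1|\le0.32$ and $\sigma\le0.32$. At most one step is needed to reach
\begin{equation}\label{eq:start}
1/2\le s\le3/2,\qquad n^{-7}\le\sigma\le1.
\end{equation}
Indeed, suppose that $\sigma<n^{-7}$. Then $|s-1|\ge n^{-6}/2$ by (b). Use (d) to choose $i$ with $1\le b\le2$. Since $|y-sb|\le2n^{-13/2}$, we have $y\ge0.6b$. The step is thus not truncated, and $r=y-b$ satisfies $n^{-6}/4\le|r|\le1$. It changes $s$ by at most $4/n$, and changes $\bm w$ by a vector of length between $n^{-13/2}/16$ and $4n^{-1/2}$. This gives \eqref{eq:start}.

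\emph{Phase 1: Steps with the wrong sign.} While $s>1/3$, choose $i$ with
\[
\sigma\le b\le2\sigma,\qquad-0.8b\le y\le-0.6b.
\]
We check inductively that $s\le3/2$, $\sigma\ge n^{-7}$, and $\sigma^2+5s\le9$, so that $\sigma\le3$. Given $b$, the condition on $y$ confines $g$ to an interval of length at least $0.2$ inside $[-5,0]$. The region therefore has measure at least $c\sigma>n^{-8}$, and (d) supplies an index.

The step is not truncated, because $0.6>1/1.7$, and $r=y+b\in[0.2b,0.4b]$. Let $\Delta:=s-s_+=\mu_irb$. Since $0.6b\le sb-y\le2.3b$, (a) and \eqref{eq:ss} give
\[
\frac{\sigma^2}{10n}\le\Delta\le\frac{4\sigma^2}n,\qquad\Delta\le\sigma_+^2-\sigma^2\le5\Delta.
\]
The three inductive bounds are preserved, and $\sigma^2$ grows by a factor of at least $1+1/(10n)$. Hence the phase ends after $\mathcal O(n\log n)$ steps, with $1/4\le s\le1/3$ and $\sigma\le3$.

\emph{Phase 2: Returning to the axis.} While $\sigma>n^{-3}$, choose $i$ with
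\[
0\le b\le\sigma/n,\qquad\sigma\le y\le2\sigma.
\]
As long as $0\le s\le1/3$ and $\sigma\le3$, this region has measure at least $c\sigma/n>n^{-8}$, so such an index exists. The step is not truncated, $r=y-b\in[\sigma/2,2\sigma]$, and $y-sb\ge r$. By \eqref{eq:ss},
\[
\sigma_+^2\le\sigma^2-\mu_ir^2\le\Big(1-\frac1{8n}\Big)\sigma^2,\qquad0\le s-s_+\le\frac{36}{n^2}.
\]
After $\mathcal O(n\log n)$ steps, during which $s$ drops by only $\mathcal O(n^{-1}\log n)$, the path reaches a point $\bz_*$ with $0\le s\le1/3$ and $\sigma\le n^{-3}$.

\emph{Waiting at $\bz_*$.} Clearly $\dist(\bz_*,\bx)\ge2/3$. An index that is not truncated at $\bz_*$ satisfies
\[
\psi_i/1.7\le|\ba_i^\top\bz_*|\le\psi_i/3+2n^{-5/2},
\]
and hence $\psi_i\le8n^{-5/2}$. By (a) and (c), each iteration leaves $\bz_*$ with probability at most $2/n^2$. The path constructed above has length $L=\mathcal O(n\log n)$, and is drawn with probability at least $(2m)^{-L}$. For $L\le t\le n^3$, it follows that
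\[
\EP\big[\dist^2(\bz_t,\bx)\big]\ge\frac49\,(2m)^{-L}\Big(1-\frac2{n^2}\Big)^t\ge\exp(-Cn\log^2n),
\]
as claimed. \qed

\end{document}
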